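# Wide Mean-Field Bayesian Neural Networks Ignore the Labels under Every Rényi Divergence, but Learn under Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

For a wide Bayesian neural network with an odd activation, the mean-field Gaussian closest to the posterior in KL divergence is known to ignore the data. We ask whether the KL divergence is to blame. For single-layer erf networks, we prove that every Rényi divergence, in either direction, also gives a limiting predictive mean of zero. Above an explicit critical order, the predictive variance even contracts around this mean. Score matching behaves differently, and the outcome depends on how the output weights are stored. In the neural tangent parameterization it collapses to the prior. In the standard parameterization its infinite-width limit fits the data, asymptotically at least as well as least squares. After a further rescaling that does not depend on the width, the limit is consistent for every regression problem with bounded inputs and outputs. Throughout, the prior, the untempered posterior and the variational family stay the same.

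## 1 Introduction

The exact posterior of a Bayesian neural network (BNN) behaves well at large width, where it approaches a Gaussian process posterior (Neal, 1996; Hron et al., 2020). Its most common approximation does not. Coker et al. (2021) proved that under mean-field variational inference the predictive mean of a single-layer erf network tends to zero on every dataset. Coker et al. (2022) extended this to the whole predictive distribution, for any depth and any odd Lipschitz activation.

Coker et al. (2021) attribute the failure to three choices taken together: the variational family, the prior and the divergence. The remedies analyzed at infinite width temper the likelihood, which changes the distribution being approximated (Huix et al., 2022; Zhang and Randrianarisoa, 2026). We know of no analysis of the third choice. If we keep the exact posterior and the mean-field family, can another divergence between them make a wide network learn?

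We show that it can, although no Rényi divergence does. The divergence that works is the Fisher divergence, which underlies score matching. Its success depends on a detail that is irrelevant for KL. Coker et al. (2021) prove their theorem with output weights of prior variance $1/K$, where $K$ is the width. In their experiments they use weights of unit variance and move the scale into the forward pass. Score matching learns in the first system of coordinates and ignores the data in the second.

## 2 Background

**Bayesian neural networks.** We absorb the hidden biases by taking inputs $x\in\mathbb R^d$ with last coordinate $1$. The network is
$$f(x)=\frac1{\sqrt K}\sum_{k=1}^K a_k\psi_{w_k}(x),\qquad \psi_w(x)=\psi(w\cdot x),\qquad \psi=\operatorname{erf}.$$
The prior $p$ on $a$ and $W=(w_1,\dots,w_K)$ is standard Gaussian. Its predictive converges to $\mathrm{GP}(0,\kappa_0)$, where $\kappa_0(x,x')=\mathbb E_p[\psi_w(x)\psi_w(x')]$.

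Given data $(x_n,y_n)_{n\le N}$, we identify a function with its values on the inputs. We write $\langle u,u'\rangle=N^{-1}\sum_nu_nu'_n$, with norm $\|\cdot\|$, and use $|\cdot|$ for Euclidean norms. For Gaussian noise of variance $\sigma^2$, the posterior is
$$p_{\mathcal D}=\frac{p\,e^{-U}}{Z},\qquad U=\frac{\|y-f\|^2}{2\lambda},\qquad \lambda=\frac{\sigma^2}{N}.$$

**Variational inference.** Under a mean-field distribution $q$, the weights are independent, with $a_k\sim\mathcal N(\mu_k,s_k^2)$ and $w_k\sim\mathcal N(v_k,\operatorname{diag}t_k^2)$. We write $\phi_k=(v_k,t_k)$.

We call $q_K$ *optimal* for a divergence if it comes within $1$ of the infimum over this family at width $K$. Convergence of predictives means convergence of finite-dimensional distributions, means and covariances.

**Rényi divergences.** These are $D_\alpha(q\|q')=(\alpha-1)^{-1}\log\int q^\alpha q'^{\,1-\alpha}$. The limiting cases are $D_1=\mathrm{KL}$ and $D_\infty=\log\sup(q/q')$. Up to monotone transformations, they include the Hellinger and $\chi^2$ divergences. Li and Turner (2016) developed their use in variational inference.

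**Score matching.** The Fisher divergence is $\mathbb E_q|\nabla\log(q/p_{\mathcal D})|^2$ (Hyvärinen, 2005; Yang et al., 2019). It depends on the coordinates. If the stored output weights are $a_k/\sqrt\gamma$, it equals
$$F_\gamma(q)=\gamma\,\underbrace{\mathbb E_q|\nabla_a\log(q/p_{\mathcal D})|^2}_{A(q)}+\underbrace{\mathbb E_q|\nabla_W\log(q/p_{\mathcal D})|^2}_{B(q)}.$$
The neural tangent parameterization has $\gamma=1$, and the standard parameterization has $\gamma=K$. For every $\gamma$, the divergence vanishes only at the exact posterior.

## 3 Main results

We begin with the divergences that fail.

**Theorem 1.** *Fix a dataset and $\alpha\in(0,\infty]$. If $q_K$ is optimal for $D_\alpha(q\|p_{\mathcal D})$, then its predictive converges to $\mathrm{GP}(0,s_*^2\kappa_0)$, where*
$$s_*^2=\begin{cases}1,&\alpha\le1+\sigma^2/N,\\[2pt] \dfrac{\alpha}{\alpha-1}\cdot\dfrac{\sigma^2}{N+\sigma^2},&\alpha>1+\sigma^2/N,\end{cases}$$
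*and $\alpha/(\alpha-1)=1$ at $\alpha=\infty$. If $q_K$ is optimal for $D_\alpha(p_{\mathcal D}\|q)$, the limit is $\mathrm{GP}(0,\kappa_0)$.*

The proofs for KL start from the fact that the objective at the prior is bounded in $K$. Above the critical order this step is unavailable, because the prior is at infinite divergence from the posterior. The approximation must then move a distance of order $K$, in divergence, from the prior. It spends this on shrinking the output variances, and the labels play no part in the limit.

To describe score matching, we represent a wide network by a probability measure $\nu$ on pairs $(c,\phi)$, where $c$ stands for $\sqrt K\mu_k$. Under $\mathbb E_\nu$ we draw $(c,\phi)\sim\nu$ and then $w\sim\mathcal N(v,\operatorname{diag}t^2)$. Put
$$I(\phi)=|v|^2+\sum_i(t_i-1/t_i)^2,\qquad m_\nu(x)=\mathbb E_\nu[c\,\psi_w(x)],\qquad\kappa_\nu(x,x')=\mathbb E_\nu[\psi_w(x)\psi_w(x')].$$
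For $\rho>0$ and measures with $\mathbb E_\nu[c^2+I]<\infty$, define
$$J_\rho(\nu)=\underbrace{\mathbb E_\nu I}_{\mathrm{Reg}(\nu)}+\frac{\rho}{\lambda^2}\Big[\underbrace{\mathbb E_{\nu\otimes\nu}\langle\psi_w,\psi_{w'}\rangle^2}_{\mathrm{Cor}(\nu)}+\underbrace{\mathbb E_\nu\big(\lambda c-\langle y-m_\nu,\psi_w\rangle\big)^2}_{\mathrm{Fit}(\nu)}\Big].$$

**Theorem 2.** *Fix a dataset, and let $q_K$ be optimal for $F_{\gamma_K}$, with $\gamma_K\ge1$ for large $K$.*

1. *If $\gamma_K/K\to0$, the predictive converges to $\mathrm{GP}(0,\kappa_0)$.*
2. *If $\gamma_K/K\to\rho\in(0,\infty)$, then $F_{\gamma_K}(q_K)/K\to\min J_\rho$. Every subsequence has a further subsequence along which the predictive converges to $\mathrm{GP}(m_\nu,\kappa_\nu)$, for some minimizer $\nu$ of $J_\rho$.*

Each term of $J_\rho$ has a simple meaning. Fit measures the violation of the normal equations of ridge regression. Cor measures the posterior interactions between output weights, which a mean-field distribution cannot represent. Reg is the penalty on the hidden layer, and it is an *average* over hidden units, whereas the KL penalty is a *sum*. Coker et al. (2021) observe that random features models escape the collapse because extra basis functions cost nothing. The standard parameterization gives score matching the same property.

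The next theorem shows that the minimizers use the labels. For a multi-index $\beta$, let $x^\beta$ be the corresponding monomial. Since $x_d=1$, the monomials with $|\beta|=j$ span all polynomials of degree at most $j$. Let $G_j$ be their Gram matrix under $\langle\cdot,\cdot\rangle$.

**Theorem 3.** *Let $\ell\ge1$ be odd and let $\rho=\lambda^{4(\ell-1)/(2\ell+1)}$. Suppose that $|x_n|\le R$, that $\|y\|\le Y$, and that the nonzero eigenvalues of $G_1$ and $G_\ell$ are at least $\tau>0$. There are $C,\lambda_0>0$, depending only on $(\ell,d,R,Y,\tau)$, such that for $\lambda\le\lambda_0$ every minimizer of $J_\rho$ satisfies*
$$\|y-m_\nu\|^2\le\min_{\deg P\le\ell}\|y-P\|^2+C\lambda^{\frac{2}{(\ell+1)(2\ell+1)}},$$
*where the minimum is over polynomials. Moreover, $N^{-1}\sum_n\kappa_\nu(x_n,x_n)$ is within a factor $C$ of $\lambda^{2/(2\ell+1)}$.*

Every dataset satisfies the hypotheses for some $R,Y,\tau$. The case $\ell=1$ has $\rho=1$, so it is the ordinary Fisher divergence in the standard parameterization, with no tuning. Letting $\ell$ grow slowly with the sample size gives consistency.

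**Theorem 4.** *Fix $\sigma$, and let the data be i.i.d. with $|x|\le R$ and $|y|\le Y$. There is a sequence $\rho_N>0$, depending only on $\sigma$, $Y$ and the law of $x$, with the following property. Let $q_K$ be optimal for $F_{\rho_NK}$, and let $\bar m_K$ be its predictive mean clipped to $[-Y,Y]$. Then*
$$\limsup_{K\to\infty}\ \mathbb E_x\big(\bar m_K(x)-\mathbb E[y\mid x]\big)^2\longrightarrow0\quad\text{in probability as }N\to\infty.$$

Under any Rényi divergence, the left side equals $\mathbb E_x(\mathbb E[y\mid x])^2$ for every $N$.

All proofs are in the supplementary material. The central one, for Theorem 3, has three steps.

- **Step 1: solve the problem without labels.** Balancing Reg against Cor makes the pre-activations small but keeps them random. Such units detect the low-degree part of a residual and barely detect the rest.
- **Step 2: add a few units that carry the mean.** A small fraction of the units can remove the low-degree part of the residual cheaply. This forces $\mathrm{Fit}=o(\lambda)$ at the optimum.
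- **Step 3: bound the residual.** So small a value of Fit makes the residual nearly orthogonal to low-degree polynomials, and also prevents the mean from overshooting.

## 4 Examples

Take two distinct inputs with labels $\pm1$, in the spirit of the two-point experiment of Coker et al. (2021). At their noise level $\sigma^2=0.01$, the critical Rényi order is $1.005$. At $\alpha=2$, Theorem 1 gives $s_*^2\approx0.01$. The wide network then predicts zero everywhere, with one tenth of the prior standard deviation.

Score matching in the neural tangent parameterization also predicts zero, at every noise level. In the standard parameterization, Theorem 3 gives a limiting mean squared training error of $O(\sigma^{2/3})$ as $\sigma\to0$, because an affine function passes through the two points. The same holds whenever the inputs are linearly independent. For arbitrary distinct inputs, any odd $\ell\ge N-1$ gives interpolation in the small-noise limit.

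## 5 Discussion

The closest results are those of Coker et al. (2021, 2022), which cover $\mathrm{KL}(q\|p_{\mathcal D})$. We reuse their comparison with the prior wherever it applies. Our treatment of large $\alpha$ borrows the combination of Pólya's and Jensen's inequalities from the 2021 paper.

Huix et al. (2022) obtain a limiting functional on measures by tempering the ELBO, under a $1/K$ output scaling for which the prior predictive degenerates. We follow them in passing to the empirical measure of the variational parameters. Zhang and Randrianarisoa (2026) keep the Gaussian process scaling and recover least squares for linear networks, using a temperature that vanishes with the width. Sun et al. (2019) move the divergence to function space. In Theorems 2–4 the network is nonlinear, the divergence stays in weight space, and the target is the untempered posterior.

Margossian et al. (2025) and Chen et al. (2025) compare divergences, including weighted Fisher divergences, for factorized approximations of Gaussian targets. In that setting the mean is always recovered, and the divergence affects only the variances. In a wide network it decides whether the mean is learned at all. Kim (2026) develops score-based algorithms for large BNNs, and Theorem 2 suggests that the parameterization deserves attention in such methods.

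Score matching does not recover the posterior. On a fixed dataset, the variance in Theorem 3 has order $\sigma^{4/(2\ell+1)}$, while the Gaussian process posterior variance at a training input is at most $\sigma^2$. Our results are also limited to one hidden layer and to global optima, with the width sent to infinity first. We do not claim that the error rates are sharp, and we report no experiments.

# Supplementary material

## A Proofs

The constant $C$ may change from line to line. In Lemmas 1–2 and Theorems 1–2, it may depend on the data, $\sigma$ and $\alpha$, but not on $K$. We write $a_k=\mu_k+s_k\xi_k$ and $w_k=v_k+t_k\odot\eta_k$, with $\xi_k,\eta_k$ standard Gaussian. Recall that $\psi$ is odd, $2$-Lipschitz and bounded by $1$.

### A.1 Lemmas

**Lemma 1.** *Suppose that $|\mu|^2+\sum_k(s_k-s)^2=o(K)$ for some $s>0$.*

*(a) If $\mathbb E_qf\to m$ and $K^{-1}\sum_k\mathbb E_q[\psi_{w_k}(x)\psi_{w_k}(x')]\to\kappa(x,x')$ pointwise, the predictive converges to $\mathrm{GP}(m,s^2\kappa)$.*

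*(b) This holds with $m=0$ and $\kappa=\kappa_0$ if $\sum_k(|v_k|^2+|t_k-\mathbf 1|^2)=o(K)$ and $|\mu|^2\sum_k|v_k|^2=o(K)$.*

*Proof.* The difference between $f(x)-\mathbb E_qf(x)$ and $sK^{-1/2}\sum_k\xi_k\psi_{w_k}(x)$ has second moment at most $K^{-1}(|\mu|^2+\sum_k(s_k-s)^2)\to0$. Given $W$, the latter process is centered Gaussian with covariance $s^2K^{-1}\sum_k\psi_{w_k}(x)\psi_{w_k}(x')$. This covariance has variance $O(1/K)$, which proves (a).

For (b), oddness gives $|\mathbb E\psi_{w_k}(x)|\le2|x||v_k|$. By Cauchy–Schwarz, $(\mathbb E_qf(x))^2\le4|x|^2|\mu|^2\sum_k|v_k|^2/K\to0$. The kernel converges because $K^{-1}\sum_k\mathbb E|w_k-\eta_k|^2\to0$. ∎

Let $\nu_q$ be the empirical measure of the pairs $(\sqrt K\mu_k,\phi_k)$, so that $m_{\nu_q}=\mathbb E_qf$.

**Lemma 2.** *If $A(q)$ is bounded, then so is $|\mu|^2+\sum_k(s_k-1/s_k)^2$. Whenever the latter is bounded,*
$$A(q)=\frac{\mathrm{Cor}(\nu_q)+\mathrm{Fit}(\nu_q)}{\lambda^2}+\sum_k\Big(s_k-\frac1{s_k}\Big)^2+O(K^{-1/2}),\qquad\Big|\sqrt{B(q)}-\sqrt{K\,\mathrm{Reg}(\nu_q)}\Big|\le C.$$

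*Proof.* Let $H$ map $a$ to the vector $f$ of training outputs. Its adjoint is $(H^*u)_k=K^{-1/2}\langle\psi_{w_k},u\rangle$, and both maps have norm at most $1$. The matrix $T=H^*H/\lambda$ is positive semidefinite, with entries $T_{jk}=\langle\psi_{w_j},\psi_{w_k}\rangle/(K\lambda)$. With $S=\operatorname{diag}(s_k)$,
$$\nabla_a\log(q/p_{\mathcal D})=(\mathrm{Id}+T)\mu-H^*y/\lambda+\big((\mathrm{Id}+T)S-S^{-1}\big)\xi.$$
Hence $A=A_1+A_2$, where
$$A_1=\mathbb E\big|\mu-H^*(y-H\mu)/\lambda\big|^2,$$
$$A_2=\sum_k(s_k-1/s_k)^2+2\sum_k(s_k^2-1)\,\mathbb ET_{kk}+\sum_{j,k}s_k^2\,\mathbb ET_{jk}^2\ \ge0.$$
Since $|\mu|\le|(\mathrm{Id}+T)\mu|$, we get $|\mu|\le\sqrt A+\|y\|/\lambda$. Since $\operatorname{tr}T\le1/\lambda$, we get $\sum_k(s_k-1/s_k)^2\le A+2/\lambda$. This proves the first claim.

Now suppose that these two quantities are bounded. Then $\max_k s_k\le C$ and $\sum_k|s_k^2-1|\le C\sqrt K$. Replacing $s_k^2$ by $1$ in the last two sums of $A_2$ therefore costs $O(K^{-1/2})$. Also $\sum_{j,k}\mathbb ET_{jk}^2=\mathrm{Cor}(\nu_q)/\lambda^2+O(1/K)$, where the error comes from $j=k$.

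By independence, $\mathbb E\|H\mu-m_{\nu_q}\|^2\le|\mu|^2/K$. Replacing $H\mu$ by $m_{\nu_q}$ in $A_1$ thus costs $O(K^{-1/2})$ and leaves exactly $\mathrm{Fit}(\nu_q)/\lambda^2$.

For $B$, we have $\mathbb E|\nabla_W\log(q/p)|^2=K\,\mathrm{Reg}(\nu_q)$ and $|\nabla_WU|^2\le C|a|^2\|y-f\|^2/K$. Here $\mathbb E|a|^4\le CK^2$. Moreover $\mathbb E\|f\|^4\le C$, because given $W$ each $f(x_n)$ is Gaussian with bounded mean and variance. So $\mathbb E|\nabla_WU|^2\le C$, and the triangle inequality in $L^2(q)$ finishes the proof. ∎

The next two lemmas assume the hypotheses of Theorem 3. Their constants depend only on $(\ell,d,R,Y,\tau)$ and on the number $L$ in the statement. For $\delta\in(0,1)$, put
$$|w|_X=\|w\cdot x\|,\quad\zeta(w)=\min(1,|w|_X),\quad M_j(u)^2=\sum_{|\beta|=j}\langle u,x^\beta\rangle^2,\quad J^0=\mathrm{Reg}+\delta^{-6}\mathrm{Cor}.$$
Call $\phi$ *$L$-narrow* if $\min_it_i\ge\delta/L$ and $\mathbb E_\phi\zeta^2\le L\delta^2$. If $\Pi$ projects onto the span of the inputs, then
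$$|w|_X\le\max_n|w\cdot x_n|\le R|\Pi w|\le R\tau^{-1/2}|w|_X.\tag{1}$$

**Lemma 3.** *(a) $\|\psi_w\|\le2\zeta(w)$ and $\zeta(w)\le CM_1(\psi_w)$.*

*(b) If $J^0(\nu)\le L\delta^{-2}$, then $\mathbb E_\nu\zeta^2\le C\delta^2$, and the $C$-narrow $\phi$ have $\nu$-mass at least $1/2$.*

*Proof.* The first bound in (a) is immediate. For the second, concavity of $\psi$ on $[0,\infty)$ gives $z\psi(z)\ge\psi(1)z^2/(1+|z|)$. With (1),
$$\frac{\psi(1)|w|_X^2}{1+C|w|_X}\le\langle w\cdot x,\psi_w\rangle\le|\Pi w|\,M_1(\psi_w)\le C|w|_XM_1(\psi_w).$$

For (b), note that $\mathrm{Cor}(\nu)=N^{-2}\sum_{n,n'}\kappa_\nu(x_n,x_{n'})^2$. By Cauchy–Schwarz,
$$\mathbb E_\nu\langle u,\psi_w\rangle^2\le\|u\|^2\sqrt{\mathrm{Cor}(\nu)}\le C\|u\|^2\delta^2.$$
Taking $u$ to be each input coordinate and using (a) gives $\mathbb E_\nu\zeta^2\le C\delta^2$. Also $\mathbb E_\nu\sum_it_i^{-2}\le\mathrm{Reg}(\nu)+2d\le C\delta^{-2}$. Apply Markov's inequality to both bounds. ∎

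**Lemma 4.** *Let $j\in\{1,\ell\}$ and $u\in\mathbb R^N$.*

*(a) If $M_j(u)=0$, then $|\langle u,\psi_w\rangle|\le C\|u\|\,|w|_X^{j+2}$.*

*(b) If $\phi$ is $L$-narrow and $\delta$ is small enough, then $\mathbb E_\phi|w|_X^{2j+4}\le C\delta^{2j+4}$ and*
$$\delta^{2j}M_j(u)^2\le C\operatorname{Var}_\phi\langle u,\psi_w\rangle+C\delta^{2j+4}\|u\|^2.$$

*Proof.* Write $\psi(z)=\sum_{i\text{ odd}}b_iz^i$. Every such $b_i$ is nonzero, and every derivative of $\psi$ is bounded. By Taylor's theorem and (1),
$$|\langle u,\psi_w\rangle-Q(w)|\le C\|u\|\,|w|_X^{j+2},\qquad Q(w)=\sum_{i\le j,\ i\text{ odd}}b_i\langle u,(w\cdot x)^i\rangle.\tag{2}$$
If $M_j(u)=0$, then $Q=0$. This proves (a).

A Gaussian variable $z$ with any mean satisfies $\mathbb Ez^4\le3(\mathbb Ez^2)^2$. The Paley–Zygmund inequality therefore gives
$$\mathbb E\min(1,z^2)\ge\tfrac1{12}\min\big(1,\tfrac12\mathbb Ez^2\big).\tag{3}$$
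Apply this to the coordinates of $\Pi w$. For narrow $\phi$ and small $\delta$, each has second moment at most $C\delta^2$. They are Gaussian, so the moment bound in (b) follows.

As a polynomial in $\eta$, $Q(v+t\odot\eta)$ has degree at most $j$. For $|\beta|=j$, its coefficient of $\eta^\beta$ is $b_j(j!/\beta!)\,t^\beta\langle u,x^\beta\rangle$. These are also its Hermite coefficients of degree $j$, so $\operatorname{Var}_\phi Q\ge\delta^{2j}M_j(u)^2/C$. Combining this with (2) and the moment bound proves (b). ∎

### A.2 Proof of Theorem 1

We use three standard facts (van Erven and Harremoës, 2014). The divergence $D_\alpha$ is additive over products, is nondecreasing in $\alpha$, and satisfies $D_\alpha(q\|q')=\frac\alpha{1-\alpha}D_{1-\alpha}(q'\|q)$ for $0<\alpha<1$. By Jensen's inequality, $1\ge Z\ge e^{-\mathbb E_pU}\ge1/C$.

**Step 1: the cases settled by comparison with the prior.** For every $\alpha$ we have $D_\alpha(p_{\mathcal D}\|p)\le-\log Z$. For $\alpha\le1$ we have $D_\alpha(p\|p_{\mathcal D})\le\mathbb E_pU$. In these cases the objective at $q_K$ is bounded, and the facts above give $D_{1/2}(q_K\|p_{\mathcal D})\le C$. Since $p\ge Zp_{\mathcal D}$, also $D_{1/2}(q_K\|p)\le C$.

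A coordinate with law $\mathcal N(\mu,s^2)$ contributes
$$\log\Big(1+\frac{(s-1)^2}{2s}\Big)+\frac{\mu^2}{2(1+s^2)}$$
to this divergence. So all standard deviations lie in a fixed compact subset of $(0,\infty)$, on which the contribution is at least $(\mu^2+(s-1)^2)/C$. Lemma 1(b) applies with $s=1$.

It remains to treat $D_\alpha(q\|p_{\mathcal D})$ for $\alpha\in(1,\infty]$. Put $\alpha'=\alpha/(\alpha-1)$.

**Step 2: finiteness constrains the output variances.** Suppose that $D_\alpha(q\|p_{\mathcal D})<\infty$. Integrate over $a$, or take the supremum over $a$ if $\alpha=\infty$. Finiteness requires
$$\|f\|^2/\lambda\le\sum_k(\alpha'/s_k^2-1)\,a_k^2\qquad\text{for all }a$$
for almost every $W$, and hence for every $W$ by continuity. Sending all hidden biases to $+\infty$ turns the left side into $(\sum_ka_k)^2/(K\lambda)$. So the coefficients on the right are positive, and we may set $\omega_k=(\alpha'/s_k^2-1)^{-1}$. The choice $a_k=\omega_k$ gives
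$$\sum_k\omega_k\le K\lambda.\tag{4}$$

For $s^2=\alpha'\omega/(1+\omega)$, a Gaussian calculation gives
$$D_\alpha\big(\mathcal N(\mu,s^2)\,\|\,\mathcal N(0,1)\big)=\tfrac12(1+\omega)\mu^2+g(\omega),\qquad g'(\omega)=-\frac{1-\omega/(\alpha-1)}{2\omega(1+\omega)}.$$
Let $\omega_*=\min(\lambda,\alpha-1)$, which corresponds to $s=s_*$. We have $g''>0$ for $\omega\le\alpha-1$ and $g'>0$ beyond that point, while $g'(\omega_*)\le0$. Thus $g$ minus its tangent at $\omega_*$ decreases before $\omega_*$, increases after it, and has positive second derivative there. Since $s$ is bounded,
$$g(\omega)\ge g(\omega_*)+g'(\omega_*)(\omega-\omega_*)+(s-s_*)^2/C.$$

Either $g'(\omega_*)=0$ or $\omega_*=\lambda$. By (4), the linear terms therefore have a nonnegative sum over $k$. For a hidden coordinate, $D_\alpha\ge\mathrm{KL}\ge(v^2+(t-1)^2)/2$. Finally, $U\ge0$ gives $D_\alpha(q\|p_{\mathcal D})\ge\log Z+D_\alpha(q\|p)$. Altogether,
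$$D_\alpha(q\|p_{\mathcal D})-\log Z-Kg(\omega_*)\ge\frac1C\sum_k\big(\mu_k^2+(s_k-s_*)^2+|v_k|^2+|t_k-\mathbf 1|^2\big).\tag{5}$$

**Step 3: nearly attain the bound with zero means.** Set all means to zero and all $\omega_k$ to $\omega=(1-\delta)\omega_*$, where $0<\delta\le1/2$. Then $Kg(\omega)\le Kg(\omega_*)+CK\delta$.

Pólya (1949) proved that $\psi(z)^2\le1-e^{-4z^2/\pi}$. Put $z_W=|W|^2/K$ and $b=2\max_n|x_n|^2$. Jensen's inequality gives $K^{-1}\sum_k\psi_{w_k}(x_n)^2\le1-e^{-bz_W}$. Define
$$\Delta=1-(1-\delta)(1-e^{-bz_W})\ \ge\ \max(\delta,e^{-bz_W}).$$
Given $W$, the training outputs depend only on the projection $\hat a$ of $a$ onto a subspace of dimension at most $N$. By Cauchy–Schwarz, $\|f\|^2/\lambda\le(1-\Delta)|\hat a|^2/\omega$. Since $\|y-f\|^2\le2\|y\|^2/\Delta+\|f\|^2/(1-\Delta/2)$, we get, for a constant $C_1>0$,
$$U\le\frac{C_1}{\Delta}+\Big(1-\frac\Delta2\Big)\frac{|\hat a|^2}{2\omega}.\tag{6}$$

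*Finite $\alpha$.* Keep the hidden layer at its prior and take $\delta=1/K$. Under the normalized density $\tilde q\propto q^\alpha p^{1-\alpha}$, the matrix $W$ is standard Gaussian and, independently, $a\sim\mathcal N(0,\frac{\omega}{\alpha-1}\mathrm{Id})$. Moreover,
$$D_\alpha(q\|p_{\mathcal D})=\log Z+Kg(\omega)+(\alpha-1)^{-1}\log\mathbb E_{\tilde q}e^{(\alpha-1)U}.$$
By (6), the expectation given $W$ is at most $e^{(\alpha-1)C_1/\Delta}(2/\Delta)^{N/2}\le e^{C/\Delta}$. Split according to whether $z_W\le z_0$, and use the Chernoff bound for $|W|^2$:
$$\mathbb E_{\tilde q}e^{(\alpha-1)U}\le\exp(Ce^{bz_0})+e^{CK}\,2^{dK/2}e^{-Kz_0/4}.$$
For a large constant $z_0$, this is bounded in $K$. So the left side of (5) is $O(1)$ for this $q$.

*Infinite $\alpha$.* Give every hidden coordinate variance $1/(1+\varepsilon)$. By (6),
$$D_\infty(q\|p_{\mathcal D})\le\log Z+Kg(\omega)+\frac{Kd\varepsilon}2+\sup_{z\ge0}\Big[C_1\min(\delta^{-1},e^{bz})-\frac{K\varepsilon z}2\Big].$$
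Convexity of the exponential gives $\min(\delta^{-1},e^{bz})\le1+bz/(\delta\log\delta^{-1})$. The supremum is therefore at most $C_1$ when $K\varepsilon=2C_1b/(\delta\log\delta^{-1})$. With $\delta=(K\log K)^{-1/2}$, the left side of (5) is $O(\sqrt{K/\log K})$.

In both cases, optimality makes the sum in (5) of size $o(\sqrt K)$ at $q_K$. Lemma 1(b) applies with $s=s_*$. ∎

### A.3 Proof of Theorem 2

**Step 1: compare with the prior.** By Lemma 2, $F_{\gamma_K}(p)\le C\gamma_K$. Hence $A(q_K)\le C$ and $B(q_K)\le C\gamma_K$. Applying Lemma 2 again,
$$|\mu|^2+\sum_k(s_k-1/s_k)^2\le C,\qquad\sum_kI(\phi_k)\le C\gamma_K.\tag{7}$$
Since $|t-1|\le|t-1/t|$, part 1 follows from Lemma 1(b).

**Step 2: pass to the limit.** The function $c^2+I(\phi)$ has compact sublevel sets in $\mathbb R\times\mathbb R^d\times(0,\infty)^d$. So each set $\{\nu:\mathbb E_\nu[c^2+I]\le C\}$ is weakly compact. On such a set $\kappa_\nu(x,x')$ is continuous in $\nu$, and so is $m_\nu(x)$, by uniform integrability. With $r=y-m_\nu$,
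$$\mathrm{Fit}(\nu)=\lambda^2\mathbb E_\nu c^2-2\lambda\langle m_\nu,r\rangle+\mathbb E_\nu\langle r,\psi_w\rangle^2.\tag{8}$$
Thus $J_\rho$ is the lower semicontinuous functional $\mathbb E_\nu[I+\rho c^2]$ plus a continuous one.

By (7), the measures $\nu_{q_K}$ lie in one of these compact sets. Along a subsequence converging to $\nu$, Lemma 2 gives $\liminf F_{\gamma_K}(q_K)/K\ge J_\rho(\nu)$. Lemma 1(a) gives the predictive limit $\mathrm{GP}(m_\nu,\kappa_\nu)$.

**Step 3: match the lower bound.** Given any admissible $\nu'$, draw $(c_k,\phi_k)$ independently from it. Define $q'_K$ by these $\phi_k$, with $\mu_k=c_k/\sqrt K$ and $s_k=1$. By the strong law of large numbers and Lemma 2, $F_{\gamma_K}(q'_K)/K\to J_\rho(\nu')$ almost surely. Hence $\limsup F_{\gamma_K}(q_K)/K\le\inf J_\rho$. Together with Step 2, this shows that the values converge and that every limit point $\nu$ is a minimizer. ∎

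### A.4 Proof of Theorem 3

Constants now depend only on $(\ell,d,R,Y,\tau)$, and $\lambda$ is small. Put
$$\delta=\lambda^{1/(2\ell+1)},\qquad h=\delta^{1/(\ell+1)},\qquad\varepsilon=\delta^{2\ell-1}.$$
Then $J_\rho=J^0+\delta^{-6}\mathrm{Fit}$, and
$$\lambda=\varepsilon\delta^2,\qquad\delta^2=h^{2\ell+2},\qquad\delta\le h^2,\qquad\varepsilon h^2\le\delta^2.\tag{9}$$

**Step 1: solve the problem without labels.** The functional $J^0$ does not involve $c$. By the compactness argument in A.3, it has a minimizer $\nu_0$ with $c=0$. We claim that $\nu_0$-almost every $\phi$ is $C$-narrow.

The point $\phi_\delta=(0,\delta\mathbf 1)$ has $I\le d\delta^{-2}$ and $\mathbb E_{\phi_\delta}\|\psi_w\|^2\le C\delta^2$. Comparison with the point mass there gives $J^0(\nu_0)\le C\delta^{-2}$. By Lemma 3, $\mathbb E_{\nu_0}\|\psi_w\|^2\le C\delta^2$, and at least half of $\nu_0$ is $C$-narrow.

Define
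$$V(\phi)=I(\phi)+2\delta^{-6}\,\mathbb E_{w\sim\phi,\ w'\sim\nu_0}\langle\psi_w,\psi_{w'}\rangle^2.$$
Differentiating $J^0$ along the segment from $\nu_0$ to the point mass at $\phi$ gives $V(\phi)\ge\mathbb E_{\nu_0}V$ for every $\phi$. Hence, $\nu_0$-almost everywhere,
$$V(\phi)=\inf V\le V(\phi_\delta)\le C\delta^{-2}.$$
Such a $\phi$ has $t_i\ge\delta/C$ and $\mathbb E_{w\sim\phi,\,w'\sim\nu_0}\langle\psi_w,\psi_{w'}\rangle^2\le C\delta^4$.

Now use Lemma 3(a), and then Lemma 4(b) with $j=1$ and $u=\psi_w$ on the narrow half of $\nu_0$. For every $w$,
$$\delta^2\zeta(w)^2\le C\delta^2M_1(\psi_w)^2\le C\,\mathbb E_{w'\sim\nu_0}\langle\psi_w,\psi_{w'}\rangle^2+C\delta^6.$$
Averaging over $w\sim\phi$ gives $\mathbb E_\phi\zeta^2\le C\delta^2$, which proves the claim.

**Step 2: add a few units that carry the mean.** We produce monomials by finite differences, as in Leshno et al. (1993). For $|\beta|=\ell$, take the mixed forward difference of order $\beta$ and step $h$ of the function $v\mapsto\mathbb E_{(v,h\mathbf 1)}\psi_w(x)$ at $v=0$. Divide it by $h^\ell\psi^{(\ell)}(0)$, and call the result $g_\beta(x)$.

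The corresponding derivative in $v$ is $x^\beta\,\mathbb E\psi^{(\ell)}(w\cdot x)$. The difference quotient is an average of this derivative over $|v|\le\ell h$. Hence $|g_\beta(x_n)-x_n^\beta|\le Ch$.

Let $\mathcal P\subset\mathbb R^N$ be the span of these monomials. Each $u\in\mathcal P$ has a minimum-norm expansion $u=\sum_\beta e_\beta x^\beta$, which is linear in $u$ and has $|e|\le\tau^{-1/2}\|u\|$. Consider the map that sends $u$ to the projection of $\sum_\beta e_\beta g_\beta$ onto $\mathcal P$. It is within $Ch\le1/2$ of the identity, so it has a bounded inverse. We can therefore choose bounded coefficients such that $g=\sum_\beta e_\beta g_\beta$ satisfies
$$M_\ell(y-g)=0,\qquad\|y-g\|\le C.$$
By construction, $g=m_{\nu_1}$ for a finitely supported $\nu_1$ on which $|c|\le Ch^{-\ell}$, $|v|\le\ell h$ and $t=h\mathbf 1$.

Let $\nu'$ be the mixture of $\nu_0$ and $\nu_1$ with weights $1-\varepsilon$ and $\varepsilon$, with $c$ replaced by $c/\varepsilon$ in the second component. Then $m_{\nu'}=g$, and
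$$\begin{aligned}
\delta^6\,\mathrm{Reg}(\nu')&\le\delta^6\,\mathrm{Reg}(\nu_0)+C\varepsilon\delta^6h^{-2},\\
\mathrm{Cor}(\nu')&\le\mathrm{Cor}(\nu_0)+C\varepsilon\delta^2h^2+C\varepsilon^2h^4,\\
\mathrm{Fit}(\nu')&\le C\delta^{2\ell+4}+C\varepsilon h^{2\ell+4}+C\lambda^2h^{-2\ell}/\varepsilon.
\end{aligned}$$
The second line uses $\mathbb E_{\nu_0}\|\psi_w\|^2\le C\delta^2$ and $\mathbb E_{\nu_1}\|\psi_w\|^2\le Ch^2$. The third applies Lemma 4(a) to $u=y-g$ on both components, using Step 1 and the moment bound of Lemma 4(b) for $\nu_0$.

By (9), each of the six error terms is at most $C\lambda h^2$, and $\lambda h^2\le\delta^4$. A minimizer $\nu$ of $J_\rho$ satisfies $J_\rho(\nu)\le J_\rho(\nu')$ and $J^0(\nu)\ge J^0(\nu_0)$. Therefore
$$\mathrm{Fit}(\nu)\le C\lambda h^2,\qquad J^0(\nu)\le C\delta^{-2}.\tag{10}$$

**Step 3: bound the residual.** Write $m=m_\nu$ and $r=y-m$. The inequality $(z-z')^2\ge-4zz'$ gives $\mathrm{Fit}(\nu)\ge-4\lambda\langle m,r\rangle$. So
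$$\langle m,r\rangle\ge-Ch^2.\tag{11}$$
Since $\|r\|^2=\langle y,r\rangle-\langle m,r\rangle$, it follows that $\|r\|\le C$.

By (10) and Lemma 3(b), at least half of $\nu$ is $C$-narrow. Also $\mathrm{Fit}(\nu)\ge\mathbb E_\nu\operatorname{Var}_\phi\langle r,\psi_w\rangle$. Lemma 4(b) now gives
$$M_\ell(r)^2\le C\delta^{-2\ell}\lambda h^2+C\delta^4=C\delta h^2+C\delta^4\le Ch^4.$$
Let $P$ be the projection of $y$ onto $\mathcal P$. Its coefficients are bounded, so $|\langle P,r\rangle|\le Ch^2$. With (11),
$$\|r\|^2=\langle y-P,r\rangle+\langle P,r\rangle-\langle m,r\rangle\le\tfrac12\|y-P\|^2+\tfrac12\|r\|^2+Ch^2.$$
This is the stated error bound, since $h^2=\lambda^{2/((\ell+1)(2\ell+1))}$.

The average predictive variance is $\mathbb E_\nu\|\psi_w\|^2$, which is at most $C\delta^2$ by Lemma 3. On the narrow half of $\nu$, every pre-activation has variance at least $t_d^2\ge\delta^2/C$. Then (3) and $|\psi(z)|\ge\psi(1)\min(1,|z|)$ give the matching lower bound. ∎

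### A.5 Proof of Theorem 4

First fix an odd $\ell$, and take $\rho$ and $\delta$ as in A.4. All bounds below are uniform over the conditional law of $y$.

**Step 1: place the minimizers in a fixed class.** The matrices $G_1$ and $G_\ell$ converge to their population versions. Almost surely, they vanish on the population null spaces. So with probability tending to one, the hypotheses of Theorem 3 hold with a fixed $\tau$, and the inputs span the same space as the support of $x$.

Let $\Pi$ project onto that space, and put $\zeta_*(w)=\min(1,|\Pi w|)$. On the event just described, (8), (10) and $\langle m,y-m\rangle\le\|y\|^2/4$ give $\mathbb E_\nu c^2\le C/\lambda\le CN$. By (1) and Lemma 3(b), $\mathbb E_\nu\zeta_*^2\le C\delta^2$. By Cauchy–Schwarz, the mean of every minimizer lies in the deterministic class
$$\mathcal G=\big\{m_\nu:\ \mathbb E_\nu[\,|c|\,\zeta_*(w)\,]\le C\delta\sqrt N\big\}.$$

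**Step 2: bound the complexity of the class.** For independent uniform signs $\xi_n$, we claim that
$$\mathbb E\sup_{\Pi w\ne0}\frac{|\langle\xi,\psi_w\rangle|}{\zeta_*(w)}\le\frac C{\sqrt N}.$$
For $|\Pi w|\le1$, the power series of $\psi$ bounds the ratio by $\sum_i|b_i|\,|N^{-1}\sum_n\xi_nx_n^{\otimes i}|$. Its expectation is at most $N^{-1/2}\sum_i|b_i|R^i$, and this series converges because $\psi$ is entire.

For $|\Pi w|>1$, the identity $\psi(z)=\frac12\int\operatorname{sign}(z-u)\psi'(u)\,du$ reduces the supremum to one over half-spaces. A class of VC dimension $V$ has Rademacher complexity $O(\sqrt{V/N})$ (Vershynin, 2018, §8.3). This proves the claim.

Hence $\mathcal G$ has Rademacher complexity $O(\delta)$. The squared loss of a clipped prediction is bounded and $4Y$-Lipschitz. By symmetrization and contraction, its empirical and population means differ by $O_{\mathbb P}(\delta+N^{-1/2})$, uniformly over $\mathcal G$.

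**Step 3: let the degree grow.** Clipping does not increase the training error. Apply Theorem 3, and compare with the population least-squares polynomial of degree at most $\ell$, whose coefficients are bounded. Uniformly over minimizers $\nu$, the clipped mean $\bar m_\nu$ satisfies
$$\mathbb E_{x,y}(y-\bar m_\nu(x))^2\le\min_{\deg P\le\ell}\mathbb E_{x,y}(y-P(x))^2+o_{\mathbb P}(1).$$
By Theorem 2 and bounded convergence, the same bound holds for $\limsup_K\mathbb E_{x,y}(y-\bar m_K(x))^2$.

The error term is uniform over the conditional law of $y$. A diagonal argument therefore gives odd degrees $\ell_N\to\infty$, depending only on $\sigma$, $Y$ and the law of $x$, along which it still tends to zero in probability. Let $\rho_N$ be the corresponding weights. Polynomials are dense in $L^2$ of a compactly supported law, so the minimum tends to $\mathbb E(y-\mathbb E[y\mid x])^2$. Subtracting this quantity from both sides completes the proof. ∎
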